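# The exact resolvent rate for strongly monotone inclusions, and a method with nearly optimal numbers of forward and backward steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods for $0\in Ax+Bx$ usually compute one resolvent of $B$ for every one or two evaluations of $A$. We ask how many steps of each kind a deterministic method needs in an infinite-dimensional real Hilbert space. Here $B$ is maximally monotone and $\sigma$-strongly monotone. The operator $A$ may be nonlinear, and the numerical ranges of its Jacobians lie in a known compact convex set $K$. This set contains $0$, lies in the closed right half-plane and is symmetric about the real axis.

If only resolvents are counted, we prove that the best worst-case linear rate is exactly the Chebyshev rate of the worst ellipse inscribed in $K$. If only evaluations are counted, the rate is limited by the Green function of $K$ itself. We construct one method, given $K$ and $\sigma$, that meets both lower bounds up to a factor subpolynomial in the condition number $\kappa$. It extends to any fixed number of forward operators, each with its own count. For sectors and rectangles the factor is polylogarithmic. For example, a Lipschitz $3$-cyclically monotone operator requires $\kappa^{3/4}$ evaluations but only $\kappa^{1/2}$ resolvents in the worst case, up to logarithms.

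**AMS subject classifications:** Primary 47H05, 65K15, 90C60; secondary 47A12, 47J25.

**Keywords and phrases:** Inclusion problems, forward-backward splitting, inertial method, oracle complexity, numerical range, linear convergence.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. We study the problem

$$\text{find } x^*\in\mathcal H \text{ such that } 0\in A_1x^*+\dots+A_mx^*+Bx^*, \tag{1}$$

where each $A_i$ is monotone and Lipschitz continuous, and $B$ is maximally monotone and $\sigma$-strongly monotone. A *forward step* evaluates one $A_i$, and a *backward step* evaluates a resolvent of $B$. For variational inequalities a backward step is a projection, which may cost much more than a forward step.

For $m=1$, the forward-backward method [2], Tseng's method [3] and the projection and contraction method [4] take one backward step per iteration. Tan and Qin [1] combined the last of these with the alternated inertia of Mu and Peng [5], and proved linear convergence when $B$ is strongly monotone. For an $L$-Lipschitz forward operator, their estimate gives order $\kappa=L/\sigma$ steps of each kind per digit of accuracy. For gradients, as in their experiments, acceleration lowers both counts to $\sqrt\kappa$ [6, 7]. In both situations the two counts have the same order. We ask whether the problem forces this, and what each count should be.

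For linear equations, the number of evaluations is governed by the Green function of a set containing the spectrum [9, 10, 11]. For an ellipse, this gives the rate of the Chebyshev iteration [8]. Azizian et al. [12] applied this theory to nonlinear games and obtained local rates.

Less is known about resolvents. Giselsson [13] found tight rates for Douglas–Rachford splitting, and Arjevani and Shamir [14] proved a lower bound of order $\sqrt\kappa$ for a related symmetric problem. Sliding methods separate the counts of two forward oracles [15, 16]. Under cocoercivity assumptions, ProxSkip and its extension [17, 18] use about $\sqrt\kappa$ proximal steps and $\kappa$ evaluations.

We describe $A_i$ by a convex set $K_i$ containing the numerical ranges of its Jacobians (Definitions 2.1 and 2.2). Let $g(K)$ be the value at $-\sigma$ of the Green function of $K$, and put

$$h(K)=\min\{g(E): E\subset K \text{ is an ellipse symmetric about the real axis}\}.$$

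Our results concern deterministic methods that know $\sigma$ and the sets $K_i$. The lower bounds assume $\dim\mathcal H=\infty$.

- For $m=1$ and free access to $A_1$, the optimal linear rate per backward step is exactly $e^{-h(K_1)}$. The lower bound already holds for projections onto affine subspaces (Theorems 3.1 and 3.2).
- For fixed $m$, one method uses about $1+1/g(K_i)$ evaluations of each $A_i$ and $1+\max_i1/h(K_i)$ backward steps per digit, up to a factor $\kappa^{o(1)}$. It converges globally for nonlinear $A_i$ and for every $B$ as in (1). Up to that factor, none of these counts can be lowered, even if all other operators are free to use (Theorems 3.1 and 3.3).

Thus the two counts have the same order when $K$ is about as hard as one of its inscribed ellipses. This is true of the segment and the half-disc, which are the two classical cases. For sectors of half-angle strictly between $0$ and $\pi/2$, the counts differ by a power of $\kappa$.

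The first result identifies $h(K)$ with a maximal operator angle in the sense of Gustafson [19]. The second uses a long-memory inertial filter that preserves monotonicity in a summed form. Its construction draws on the multiplier method [20, 21] and on extension to a half-plane, as in [22]. For gradients, the analogous device is online-to-batch conversion [23]. Our outer loop is a proximal method of multipliers [24].

Section 2 contains definitions and two lemmas. Section 3 presents the lower bounds, the algorithm and its analysis. Section 4 works out examples, and Section 5 concludes.

## 2. Preliminaries

We use standard facts on monotone operators from [25]. The numerical range of a real square matrix $T$ is $W(T)=\{w^*Tw: w \text{ a complex unit vector}\}$. Write

$$\Sigma_\theta=\{re^{i\vartheta}: r\ge0,\ |\vartheta|\le\theta\},\qquad \gamma(\theta)=2-\frac{2\theta}{\pi},\qquad |K|=\max_{z\in K}|z|.$$

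If $W(T)\subset K$, then $\|T\|\le2|K|$.

**Definition 2.1.** A *shape* is a compact convex set $K\subset\{\operatorname{Re}z\ge0\}$ that is symmetric about the real axis and satisfies $0\in K\ne\{0\}$.

**Definition 2.2.** Let $K\subset\mathbb C$ be compact and convex. An operator $A:\mathcal H\to\mathcal H$ belongs to $\mathcal A(K)$ if, for every finite-dimensional subspace $V$, the compression $P_VA|_V$ is a pointwise limit of $C^1$ maps $V\to V$ whose Jacobians all have numerical range in $K$.

**Remark 2.1.** By mollification, $\mathcal A(K)$ contains every Lipschitz, Gâteaux differentiable operator whose derivatives have numerical range in $K$. It also covers the following operators, without differentiability.

- Gradients of $L$-smooth convex functions belong to $\mathcal A([0,L])$.
- $L$-Lipschitz $k$-cyclically monotone operators belong to $\mathcal A(\Sigma_{\pi/k}\cap\{|z|\le L\})$. Indeed, a matrix is $k$-cyclically monotone exactly when its numerical range lies in $\Sigma_{\pi/k}$ [26]. The case $k=2$ is the class considered in [1].

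**Lemma 2.1.** *Let $K$ be a shape and $A\in\mathcal A(K)$.*

(i) *For all $x,y$ there is a linear map $T$ on a finite-dimensional subspace with $W(T)\subset K$ and $T(x-y)=Ax-Ay$. In particular, $A$ is monotone and $2|K|$-Lipschitz.*

(ii) *If $a,b>0$ and $ab\le t$, then $bA(y+a\,\cdot)\in\mathcal A(tK)$. Moreover, $A+\mu I\in\mathcal A(K+\mu)$, and the map $(x,w)\mapsto(Ax,0)$ belongs to $\mathcal A(K)$ on $\mathcal H\times\mathcal H$.*

*Proof.* For (i), take $V$ containing $x,y,Ax,Ay$. Average the Jacobians of the approximating maps over the segment $[x,y]$, and pass to a convergent subsequence. For (ii), apply the same operations to the approximating maps on a sufficiently large subspace, and then compress. Here we use that $K$ is convex and contains $0$. □

Let $g_K$ be the Green function of the complement of a shape $K$ with pole at infinity, extended by zero on $K$. It is continuous and subharmonic, and it decreases when $K$ grows. By an *ellipse* we mean a set

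$$E=\{c+as+ibt: s^2+t^2\le1\},\qquad c\in\mathbb R,\quad a,b\ge0,\quad a+b>0,$$

so segments are allowed. Its exterior conformal map is $w\mapsto c+\frac{a+b}2w+\frac{a-b}{2w}$. Hence, if $c\ge a$, the number $\rho=e^{-g_E(-\sigma)}$ is the unique root in $(0,1)$ of

$$(a-b)\rho^2-2(c+\sigma)\rho+(a+b)=0. \tag{2}$$

**Definition 2.3.** For a shape $K$ and fixed $\sigma>0$, put $g(K)=g_K(-\sigma)$ and $h(K)=\min_{E\subset K}g_E(-\sigma)$. Explicitly,

$$e^{-h(K)}=\max_{E\subset K}\frac{a+b}{c+\sigma+\sqrt{(c+\sigma)^2-a^2+b^2}}.$$

The maximum exists by compactness, and $0<g(K)\le h(K)<\infty$.

**Lemma 2.2.** *Let $K$ be a shape and $G(r)=\max_{|z|\le r}g_K(z)$. Then $G(|K|)\le2$. If $Re^{i\vartheta}\in K$ with $0\le\vartheta\le\pi/2$, and $0<r\le R$, then*

$$G(r)\le2(r/R)^{1/\gamma(\vartheta)}G(R).$$

*Proof.* The set $K$ contains a segment of length $|K|$ with endpoint $0$. Comparison with the Green function of that segment gives $G(|K|)\le\log(3+\sqrt{10})<2$.

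The function $g_K$ vanishes on the segments from $0$ to $Re^{\pm i\vartheta}$. They cut the disc of radius $R$ into sectors of opening at most $\pi\gamma(\vartheta)$. In such a sector, the harmonic measure of the arc at a point of modulus at most $r$ is at most $\frac4\pi\arctan\big((r/R)^{1/\gamma(\vartheta)}\big)$. The maximum principle completes the proof. □

## 3. Main results

We assume the following conditions.

(C1) $A_i\in\mathcal A(K_i)$ for given shapes $K_1,\dots,K_m$.

(C2) $B:\mathcal H\to2^{\mathcal H}$ is maximally monotone and $\sigma$-strongly monotone, with $\sigma>0$ given.

Then (1) has a unique solution $x^*$. From now on, $\kappa=\max\{3,|K_1|/\sigma,\dots,|K_m|/\sigma\}$, and $C$ denotes constants depending at most on $m$.

A *method* is a deterministic procedure that may evaluate each $A_i$ at any point, and $(I+\lambda B)^{-1}$ at any point and for any $\lambda>0$. All other computations are free. No linear span assumption is made.

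### 3.1. Lower bounds and the exact rate per backward step

**Lemma 3.1.** *Let $K$ be a shape and $h=h(K)$. Let $\varphi$ be the supremum of the angle between $u$ and $(T+\sigma I)u$, over all real square matrices with $W(T)\subset K$ and all real $u\ne0$. This supremum is attained by a $2\times2$ matrix, and*

$$\tan(\varphi/2)=e^{-h},\qquad \sec\varphi=\coth h.$$

*Moreover, there is $\zeta>\sigma$ such that, for all $A\in\mathcal A(K)$ and $x,y\in\mathcal H$, the vectors $d=x-y$ and $e=Ax-Ay+\sigma d$ satisfy*

$$\zeta\|d\|^2+\zeta^{-1}\|e\|^2\le2\coth h\,\langle e,d\rangle, \tag{3}$$

$$\|Ax-Ay\|^2\le4\sigma\coth^2h\,\langle e,d\rangle. \tag{4}$$

*Proof.* Compressing $T$ to a plane containing $u$ and $Tu$ preserves the angle and does not enlarge the numerical range. So it suffices to consider $2\times2$ matrices.

Identify the plane with $\mathbb C$, with the orientation chosen so that

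$$Tu=(c+ib)u+ae^{i\psi}\bar u,\qquad a,b\ge0.$$

The symmetric part of $T$ has eigenvalues $c\pm a$, and the skew part has eigenvalues $\pm ib$. By the elliptical range theorem, $W(T)$ is the ellipse with parameters $c,a,b$. Every ellipse arises in this way.

The quotient $(T+\sigma I)u/u$ runs over the circle with centre $c+\sigma+ib$ and radius $a$. Its largest argument $\varphi_E$ is that of the upper tangent from the origin, so

$$(c+\sigma)\sin\varphi_E-b\cos\varphi_E=a.$$

With $\rho=\tan(\varphi_E/2)$, this is equation (2). Maximizing over $E\subset K$ proves the first assertions.

Now let $\mathcal S$ be the set of pairs $(\|u\|^2,\|(T+\sigma I)u\|^2)$, where $T$ has any size, $W(T)\subset K$ and $\langle(T+\sigma I)u,u\rangle=1$. Direct sums of matrices show that $\mathcal S$ is convex. It misses the open convex set $\{(s,t):s>0,\ st>\sec^2\varphi\}$. Separation gives $\lambda_1,\lambda_2\ge0$, not both zero, with

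$$\lambda_1s+\lambda_2t\le2\sqrt{\lambda_1\lambda_2}\sec\varphi\qquad\text{on }\mathcal S.$$

Both numbers are positive, since $s,t>0$ on $\mathcal S$. Taking $\zeta=\sqrt{\lambda_1/\lambda_2}$ and using Lemma 2.1(i), we obtain (3).

At an extremal pair we have $st=\sec^2\varphi$. Equality then holds in the arithmetic-geometric mean inequality, which forces $\zeta=\sec\varphi/s\ge\sigma\sec\varphi>\sigma$. Taking $A=0$ in (3) gives $\zeta\le2\sigma\coth h$. Since $\|Ax-Ay\|\le\|e\|$ by monotonicity, (4) follows. □

**Theorem 3.1 (Lower bounds).** *Let $\dim\mathcal H=\infty$, and fix $i$ and $n$. Consider a method that starts at $x_0=0$ and returns $\hat x$.*

(i) *If it takes at most $n$ backward steps, then on some problem satisfying* (C1) *and* (C2),

$$\|\hat x-x^*\|\ge e^{-nh(K_i)}\|x_0-x^*\|>0.$$

*This holds even if all forward operators are linear and known to the method, and $B=\sigma I+N_D$ for a closed affine subspace $D$.*

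(ii) *If it evaluates $A_i$ at most $n$ times, the same conclusion holds with $g(K_i)$ in place of $h(K_i)$. This holds even if $B$ and the other forward operators are known.*

*Proof.* Set the other forward operators equal to zero, and drop the index $i$. In both cases the problem depends on an orthonormal sequence $(f_j)_{j\ge0}$, which we choose afterwards.

(i) Put $\rho=e^{-h(K)}$, and take an extremal pair $T,u$ from Lemma 3.1. Choose an orthonormal basis of $\mathbb R^2$ whose first vector bisects the angle between $u$ and $(T+\sigma I)u$. For a suitable orientation,

$$(T+\sigma I)(1,\rho)=\zeta(1,-\rho)\qquad\text{with }\zeta>0.$$

Write $\mathcal H=\mathcal H'\times\mathcal H'$, and let $A$ act on pairs through the matrix $T$. With $f_j\in\mathcal H'$, define

$$D=\{(y,y'):\langle y,f_0\rangle=1,\ \langle y,f_{j+1}\rangle=\langle y',f_j\rangle\text{ for all }j\ge0\}.$$

Let $f=\sum_j\rho^jf_j$ and $x^*=(f,\rho f)$. Then $x^*\in D$, and

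$$(A+\sigma I)x^*=\zeta(f,-\rho f)=\zeta(f_0,0)+\zeta\sum_{j\ge0}\rho^{j+1}(f_{j+1},-f_j)$$

is normal to $D$. Hence $x^*$ is the solution.

A backward step at $q$ returns $P_D(q/(1+\lambda\sigma))$. The displayed normal vectors are mutually orthogonal. Therefore, if both components of $q$ are orthogonal to all $f_j$ with $j\ge k-1$, the answer involves only $q,\lambda$ and $f_0,\dots,f_{k-1}$.

(ii) This is a version of the classical polynomial lower bound [9, 10]. Put $\rho=e^{-g(K)}$. Let $\Psi(w)=cw+c_0+c_1w^{-1}+\cdots$, with $c>0$, be the exterior conformal map of $K$. Its coefficients are real, and $\Psi(w_0)=-\sigma$ for $w_0=-1/\rho$.

On the closed span of the $f_j\in\mathcal H$, let $T=cS+c_0I+c_1S^*+\cdots$ be the Toeplitz operator with symbol $\Psi$, where $Sf_j=f_{j+1}$. Extend $T$ by zero. The boundary values of $\Psi$ lie in $K$, so $T$ has numerical range in $K$.

Take $Ax=Tx+cw_0f_0$ and $B=\sigma I$. The vector $x^*=\sum_jw_0^{-j}f_j$ satisfies $S^*x^*=w_0^{-1}x^*$ and $Sx^*=w_0(x^*-f_0)$. Hence $Ax^*=\Psi(w_0)x^*=-\sigma x^*$, and $x^*$ is the solution. Again, if $q\perp f_j$ for all $j\ge k-1$, then $Aq$ involves only $q$ and $f_0,\dots,f_{k-1}$.

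In either case, choose $f_{k-1}$ when the $k$th query is made. Take it orthogonal to the earlier $f_j$ and to the first $k$ queries, or to their components in case (i). When the method stops, choose all remaining $f_j$ orthogonal in the same sense to every query and to $\hat x$. The answers given are consistent with the resulting problem. The output misses all terms of $x^*$ with $j\ge n$, so $\|\hat x-x^*\|\ge\rho^n\|x^*\|$. □

**Theorem 3.2 (Exact rate per backward step).** *Let $m=1$, let* (C1) *and* (C2) *hold, and suppose that $A_1$ is known to the method. There is a method whose output after $n$ backward steps satisfies*

$$\|x_n-x^*\|\le(1+\kappa)e^{-nh(K_1)}\|x_0-x^*\|.$$

*Consequently, if $\dim\mathcal H=\infty$, the optimal worst-case linear rate per backward step is $e^{-h(K_1)}$.*

*Proof.* Put $M=A_1+\sigma I$ and $B_0=B-\sigma I$, and take $\zeta$ from Lemma 3.1. Use the Peaceman–Rachford iteration [2]

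$$(\zeta I+M)x_{n+1}=\big(2\zeta(\zeta I+B_0)^{-1}-I\big)(\zeta I-M)x_n.$$

Since $\zeta>\sigma$, each iteration needs one resolvent of $B$. The reflected resolvent in parentheses is nonexpansive, and it maps $(\zeta I-M)x^*$ to $(\zeta I+M)x^*$. By (3),

$$\|\zeta d-e\|^2\le\frac{\coth h-1}{\coth h+1}\|\zeta d+e\|^2=e^{-2h}\|\zeta d+e\|^2.$$

Thus $\|(\zeta I+M)x_n-(\zeta I+M)x^*\|$ contracts by $e^{-h}$ at each step. Finally, $\zeta I+M$ is $(\zeta+\sigma)$-strongly monotone and $(\zeta+\sigma+2|K_1|)$-Lipschitz, and the ratio of these constants is at most $1+\kappa$. Optimality follows from Theorem 3.1(i). □

### 3.2. An inertial filter

The method of Theorem 3.2 inverts $\zeta I+M$ at every step, which is wasteful once forward steps are counted. The next two lemmas provide the tool for saving them. We use the Fourier transforms $\int f(t)e^{-i\xi t}dt$ and $\sum_kx_ke^{-ik\xi}$, and we identify a Fourier multiplier with its symbol.

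For $0<\theta\le\pi/2$ and $0<\varepsilon\le1$, define

$$\Pi(\xi)=i\xi\cos\theta+\sqrt{\varepsilon^2+\xi^2\sin^2\theta},$$

$$P(\xi)=|1-e^{-\varepsilon+i\xi}|^2\sum_{j\in\mathbb Z}\frac{1}{\varepsilon^2+(\xi+2\pi j)^2}\,\frac{\Pi(\xi+2\pi j)}{1+\Pi(\xi+2\pi j)}. \tag{5}$$

Note that $|\Pi(\xi)|^2=\varepsilon^2+\xi^2$ and $\operatorname{Re}\Pi>0$. The function $P$ is $2\pi$-periodic and of class $C^1$. It satisfies $\operatorname{Re}P>0$ and $P(-\xi)=\overline{P(\xi)}$.

**Lemma 3.2.** *Let $K\subset\Sigma_\theta$ be compact and convex, $A\in\mathcal A(K)$ and $p\in\mathcal H$. For $\tilde x\in\ell^2(\mathbb Z;\mathcal H)$, put $\tilde y_k=e^{\varepsilon k}\big(A(p+e^{-\varepsilon k}\tilde x_k)-Ap\big)$. Then $\langle\tilde y,P\tilde x\rangle\ge0$.*

*Proof.* By Lipschitz continuity, we may assume that $\tilde x$ is finitely supported. The inequality then involves finitely many values of a finite-dimensional compression of $A$. By Definition 2.2 and a translation, we may assume that $\mathcal H$ is finite-dimensional, that $A$ is $C^1$ with $W(DA)\subset K$, and that $p=0=Ap$.

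Define a monotone Lipschitz operator on $L^2(\mathbb R;\mathcal H)$ by $(\mathcal Nf)(t)=e^{\varepsilon t}A(e^{-\varepsilon t}f(t))$. We first show that

$$\langle\mathcal Nf,\Pi f\rangle\ge0\qquad\text{for }f\in H^1(\mathbb R;\mathcal H). \tag{6}$$

By density, let $f$ be a Schwartz function. For $s\ge0$, put

$$X(t,s)=\frac1{2\pi}\int e^{(i\xi-\varepsilon)t-q(\xi)s}\hat f(\xi)\,d\xi,\qquad q(\xi)=\frac{\varepsilon\cos\theta+\sqrt{\varepsilon^2+\xi^2\sin^2\theta}}{\sin\theta}.$$

The function $X$ is real because $q$ is even. Since $(q^2-\xi^2-\varepsilon^2)\sin\theta=2\varepsilon q\cos\theta$, we have

$$\sin\theta\,\Delta X+2\varepsilon(\sin\theta\,X_t+\cos\theta\,X_s)=0.$$

Let $Y=A(X)$. By this equation, the planar vector field

$$e^{2\varepsilon t}\big(\langle Y,\sin\theta\,X_t+\cos\theta\,X_s\rangle,\ \langle Y,\sin\theta\,X_s-\cos\theta\,X_t\rangle\big)$$

has divergence

$$e^{2\varepsilon t}\Big[\sin\theta\,\big(\langle Y_t,X_t\rangle+\langle Y_s,X_s\rangle\big)+\cos\theta\,\big(\langle Y_t,X_s\rangle-\langle Y_s,X_t\rangle\big)\Big].$$

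The bracket equals $\sin\theta\operatorname{Re}z-\cos\theta\operatorname{Im}z$, where $z=w^*DA(X)w$ and $w=X_t+iX_s$. It is nonnegative because $z\in\Sigma_\theta$.

The functions $e^{\varepsilon t}X$ and $e^{\varepsilon t}\nabla X$ decay rapidly in $t$, locally uniformly in $s$. Their $L^2(dt)$ norms tend to zero as $s\to\infty$, and $\|Y\|\le2|K|\|X\|$. The divergence theorem on growing rectangles therefore gives

$$\int e^{2\varepsilon t}\langle Y,\cos\theta\,X_t-\sin\theta\,X_s\rangle\big|_{s=0}\,dt\ge0.$$

Since $(i\xi-\varepsilon)\cos\theta+q\sin\theta=\Pi$, this is (6).

For any $f\in L^2$, the function $v=(1+\Pi)^{-1}f$ belongs to $H^1$, and $f-v=\Pi v$. Monotonicity and (6) yield

$$\Big\langle\mathcal Nf,\frac{\Pi}{1+\Pi}f\Big\rangle=\langle\mathcal Nf,f-v\rangle\ge\langle\mathcal Nv,\Pi v\rangle\ge0.$$

Take $f=\sum_k\tilde x_k\chi(\cdot-k)$ with $\chi(t)=e^{\varepsilon t}\mathbf 1_{(-1,0]}(t)$. Then $\mathcal Nf=\sum_k\tilde y_k\chi(\cdot-k)$, and $|\hat\chi(\xi)|^2=|1-e^{-\varepsilon+i\xi}|^2/(\varepsilon^2+\xi^2)$. Plancherel's theorem and periodization give the assertion. □

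**Lemma 3.3.** *There is an absolute constant $C_0$ with the following property. For $0<\theta\le\pi/2$ and $0<\varepsilon\le1$, there are absolutely summable real sequences $(\alpha_l)_{l\ge0}$ and $(\beta_l)_{l\ge0}$, each with sum $1$, such that*

$$\alpha_0,\beta_0>0,\qquad \alpha_0\beta_0\le C_0\,\varepsilon^{\gamma(\theta)-1}, \tag{7}$$

*and such that the following holds for every $A$ as in Lemma 3.2. Let $(z_k)_{k\le N}$ be constant for $k\le0$, and put*

$$x_k=\sum_{l\ge0}\alpha_lz_{k-l},\qquad v_k=\sum_{l\ge0}\beta_lAx_{k-l}. \tag{8}$$

*Then*

$$\sum_{k\le N}e^{2\varepsilon k}\langle v_k-Ap,z_k-p\rangle\ge0\qquad\text{for all }p\in\mathcal H. \tag{9}$$

*Proof.* Write $\log P(\xi)=\sum_{l\in\mathbb Z}c_le^{-il\xi}$, using the principal logarithm. The coefficients are real and absolutely summable. Put $r=e^{-\varepsilon}$ and

$$V(z)=\exp\sum_{l\ge0}c_lz^l,\qquad U(z)=\exp\sum_{l\ge1}c_{-l}z^l.$$

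Then $P=\overline UV$ at $z=e^{-i\xi}$. Define the weights by

$$\sum_l\alpha_le^{\varepsilon l}z^l=\frac{V(r)}{V(z)},\qquad \sum_l\beta_le^{\varepsilon l}z^l=\frac{U(z)}{U(r)}.$$

Both series converge absolutely for $|z|\le1$. Setting $z=r$ shows that the weights have sum $1$, and setting $z=0$ shows that $\alpha_0,\beta_0>0$.

Extend $(z_k)$ by $z_k=p$ for $k>N$. Multiply $z_k-p$, $x_k-p$, $Ax_k-Ap$ and $v_k-Ap$ by $e^{\varepsilon k}$, and call the resulting $\ell^2$ sequences $\tilde z,\tilde x,\tilde y,\tilde v$. Then $\tilde z=V\tilde x/V(r)$ and $\tilde v=U\tilde y/U(r)$. By Lemma 3.2,

$$\langle\tilde v,\tilde z\rangle=\frac{\langle\tilde y,P\tilde x\rangle}{U(r)V(r)}\ge0.$$

This is (9).

It remains to bound $\alpha_0\beta_0$. Since $\arg P(\xi)=-\sum_{l\ge1}(c_l-c_{-l})\sin l\xi$, we have

$$\log(\alpha_0\beta_0)=\sum_{l\ge1}(c_l-c_{-l})r^l=-\frac2\pi\int_0^\pi\arg P(\xi)\,\frac{r\sin\xi}{1-2r\cos\xi+r^2}\,d\xi. \tag{10}$$

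For $0<\xi\le\pi$, the terms with $j\ne0$ in the sum (5) have total modulus at most $1/4$. Hence $P$ is a positive multiple of $\Pi\,(1+O(|\Pi|))$. Also, $|\Pi-\xi e^{i(\pi/2-\theta)}|\le\varepsilon$. All the arguments involved lie in $[-\pi/2,\pi/2]$, so

$$\arg P(\xi)=\frac\pi2-\theta+O\Big(\xi+\frac\varepsilon\xi\Big)$$

with an absolute constant. The kernel in (10) lies between $0$ and $O\big(\xi/(\varepsilon^2+\xi^2)\big)$, and its integral is $\log\coth(\varepsilon/2)$. Therefore

$$\log(\alpha_0\beta_0)=(\gamma(\theta)-1)\log\tanh(\varepsilon/2)+O(1),$$

which proves (7). □

Inequality (9) lets us use $v_k$ as if it were the value of a monotone operator at $z_k$. By (7), the Lipschitz constant of $z_k\mapsto v_k$ is at most $C_0\varepsilon^{\gamma(\theta)-1}$ times that of $A$.

### 3.3. The algorithm

Dividing (1) by $\sigma$, we assume that $\sigma=1$. Put $A=A_1+\dots+A_m$ and

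$$\Gamma=2\sum_{i=1}^m\coth h(K_i),\qquad \mu=\frac1{2m+2}.$$

Lemma 3.1 gives $\coth h(K_i)\le1+2|K_i|$, so $2\le\Gamma\le6m\kappa$. By (4) and monotonicity,

$$\|Ax-Ay\|^2\le\Gamma^2\big(\langle Ax-Ay,x-y\rangle+\|x-y\|^2\big). \tag{11}$$

On $\mathcal H\times\mathcal H$, define

$$\mathbf A_0(x,w)=\Gamma(w,-x),\qquad \mathbf A_i(x,w)=(A_ix,0),\qquad \mathbf B(x,w)=\{0\}\times\Gamma B^{-1}(\Gamma w).$$

With $K_0$ the segment of the imaginary axis of half-length $\Gamma$ centred at $0$, we have $\mathbf A_i\in\mathcal A(K_i)$ for $0\le i\le m$. By Moreau's identity, a resolvent of $\mathbf B$ costs one backward step.

A *schedule* consists of numbers $n_j\ge1$ and angles $\theta_{ij}\in(0,\pi/2]$, chosen as follows. Start with $t_{i0}=1$. As long as $t_{ij}|K_i|>1$, require

$$t_{ij}K_i+\mu\subset\Sigma_{\theta_{ij}},\qquad\text{and put}\qquad t_{i,j+1}=t_{ij}\,n_j^{-\gamma(\theta_{ij})}. \tag{12}$$

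Let $d_i$ be the first index $j$ with $t_{ij}|K_i|\le1$. We require each $d_i$ to be finite.

A *problem of depth $j$* is an inclusion

$$0\in Mz:=z-u+\sum_{i:\,d_i\ge j}F_iz+\lambda\mathbf Bz,\qquad F_i=b_i\mathbf A_i(y_i+a_i\,\cdot), \tag{13}$$

with known vectors $u,y_i$ and known positive numbers $\lambda,a_i,b_i$ satisfying $a_ib_i\le t_{ij}$. The operator $M$ is maximally monotone and $1$-strongly monotone.

Let $R\ge3$ bound all $n_j$ and all $|K_i|$, including $|K_0|$. Put

$$C_1=\max\{C_0+2,\ 2(2m+6)^2\},\qquad \eta=\frac1{C_1R}.$$

The constant $C_2$ below depends only on $m$ and is fixed in Lemma 3.4.

---

**Algorithm 3.1** (A nested inertial method for a problem of depth $j$)

**Initialization:** Take the problem (13) and a starting point $s$.

If no forward operator remains, return the exact solution.

If $j=d_0+1$, the inclusion splits into its two components. Solve the second by one backward step. Continue with the first, which has the form (13) in $\mathcal H$ with $\mathbf B=0$.

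Set $\nu=C_1n_j$ and define $\varepsilon$ by $e^{2\varepsilon}=1+1/(2\nu)$. Set $N_j=\lceil C_2n_j\log R\rceil$, $\mathcal I=\{i:d_i>j\}$, and $z_k=s$ for $k\le0$.

**Iterative Steps:** For $k=1,\dots,N_j$, do the following.

*Step 1.* For $i\in\mathcal I$, apply (8) to $F_i+\mu I$, with the weights for $(\theta_{ij},\varepsilon)$. Write $v_k^i(z)$ for its output as a function of the still unknown point $z_k=z$.

*Step 2.* Obtain $z_k$ by applying the algorithm at depth $j+1$, started at $z_{k-1}$, to

$$0\in\nu(z-z_{k-1})+(1-\mu|\mathcal I|)z-u+\sum_{i\in\mathcal I}v_k^i(z)+\sum_{i:\,d_i=j}F_iz_{k-1}+\lambda\mathbf Bz. \tag{14}$$

*Step 3.* Update the filters with $z_k$, using one evaluation of each $F_i$, $i\in\mathcal I$.

**Output:** Put $F=I-u+\sum_{d_i\ge j}F_i$ and $L'=1+2(m+1)R$. Return

$$\hat z=\big(I+(\lambda/L')\mathbf B\big)^{-1}\big(z_{N_j}-Fz_{N_j}/L'\big).$$

---

**Remark 3.1.** After division by a scalar, (14) is a problem of depth $j+1$. Indeed, up to a known additive vector,

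$$v_k^i(z)=\beta_0F_i(y+\alpha_0z)+\mu\alpha_0\beta_0z,$$

where $y$ is known. The total coefficient $\nu'$ of $z$ in (14) lies in $[\nu,2\nu]$. Since $\varepsilon\le1/\nu$, inequality (7) gives

$$\alpha_0\beta_0/\nu'\le C_0\nu^{-\gamma(\theta_{ij})}\le n_j^{-\gamma(\theta_{ij})},$$

as required by (12).

**Lemma 3.4.** *For a sufficiently large $C_2$, Algorithm 3.1 returns a point with*

$$\operatorname{dist}(0,M\hat z)\le\eta\|s-p\|, \tag{15}$$

*where $p$ solves* (13). *Put $\mathcal C_i=\prod_{j=0}^{d_i}(Cn_j\log R)$. A call at depth $0$ uses at most $\mathcal C_i$ evaluations of $A_i$ for $i\ge1$, and at most $\mathcal C_0$ backward steps.*

*Proof.* We use downward induction on $j$. Inequality (15) is trivial when no forward operator remains. It is also preserved by the splitting at depth $d_0+1$.

Let $r_k$ be the distance from $0$ to the right-hand side of (14) at $z_k$, divided by $\nu'$. By strong monotonicity, $z_k$ lies within $r_k$ of the solution of (14). The induction hypothesis gives $r_k\le\eta(\|z_k-z_{k-1}\|+r_k)$, so $r_k\le2\eta\|z_k-z_{k-1}\|$.

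The operators $F_i$ with $d_i=j$ are $2$-Lipschitz, and $\nu\eta\le1$. Writing $v_k^i=v_k^i(z_k)$, we obtain a vector

$$e_k\in\nu(z_k-z_{k-1})+(1-\mu|\mathcal I|)z_k-u+\sum_{i\in\mathcal I}v_k^i+\sum_{d_i=j}F_iz_k+\lambda\mathbf Bz_k$$

with

$$\|e_k\|\le(2m+6)\|z_k-z_{k-1}\|\le\sqrt{\nu/2}\,\|z_k-z_{k-1}\|.$$

Put $D_k=\|z_k-p\|^2$. Subtract the inclusion $0\in Mp$, and take the inner product with $z_k-p$. We use $1-\mu|\mathcal I|\ge1/2$, the monotonicity of $\mathbf B$ and of the $F_i$ with $d_i=j$, and the bound $\langle e_k,z_k-p\rangle\le\|e_k\|^2+D_k/4$. The terms containing $\|z_k-z_{k-1}\|^2$ cancel, leaving

$$\frac\nu2\big(e^{2\varepsilon}D_k-D_{k-1}\big)+\sum_{i\in\mathcal I}\langle v_k^i-F_ip-\mu p,\,z_k-p\rangle\le0.$$

Multiply by $e^{2\varepsilon k}$, sum over $1\le k\le N=N_j$, and apply (9). For $k\le0$ we have $v_k^i=F_is+\mu s$, so

$$\frac\nu2\big(e^{2\varepsilon(N+1)}D_N-e^{2\varepsilon}D_0\big)\le\frac{(m+1)(2R+1)}{1-e^{-2\varepsilon}}\,D_0.$$

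Since $(1-e^{-2\varepsilon})^{-1}=2\nu+1$, it follows that $D_N\le CRe^{-2\varepsilon N}D_0$.

The operator $F$ is $L'$-Lipschitz. Hence $\|\hat z-p\|\le2\sqrt{D_N}$, and the vector

$$L'(z_N-\hat z)+F\hat z-Fz_N\in M\hat z$$

has norm at most $6L'\sqrt{D_N}$. As $\varepsilon\ge1/(8\nu)$, a constant $C_2\ge2$ depending only on $m$ gives (15).

A call at depth $j$ makes at most $N_j$ recursive calls. Apart from those, it evaluates $A_i$ at most $N_j+2$ times if $j\le d_i$, and never if $j>d_i$. It takes at most one backward step if $j\le d_0+1$, and none otherwise. Summing over the depths gives the stated counts. □

For $L\ge\sigma$, we call $\Sigma_\theta\cap\{|z|\le L\}$ a *sector* if $0<\theta\le\pi/2$. We call $[0,L]+i[-\omega,\omega]$ a *rectangle* if $0\le\omega\le L$.

**Theorem 3.3 (All counts at once).** *Let* (C1) *and* (C2) *hold, and let $0<\delta\le1/2$. There is a deterministic method that, from any $x_0$, returns $\hat x$ with $\|\hat x-x^*\|\le\delta\|x_0-x^*\|$. It uses at most*

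$$\Phi\cdot\Big(1+\frac1{g(K_i)}\Big)\log\frac1\delta\quad\text{evaluations of }A_i,\qquad i=1,\dots,m,$$

*and at most*

$$\Phi\cdot\Big(1+\max_i\frac1{h(K_i)}\Big)\log\frac1\delta\quad\text{backward steps}.$$

*Here $\Phi=\exp\big(C\sqrt{\log\kappa\,\log\log\kappa}\big)$, and $C$ depends only on $m$. If every $K_i$ is a sector or a rectangle, one may take $\Phi=C(\log\kappa)^C$.*

*Proof.* We keep the normalization $\sigma=1$.

*The outer iteration.* Put $Z_0=(x_0,-Ax_0/\Gamma)$ and $Z^*=(x^*,w^*)$, where $w^*=-Ax^*/\Gamma$. Obtain $Z_{n+1}$ by applying Algorithm 3.1 at depth $0$, started at $Z_n$, to

$$0\in Z-Z_n+\sum_{i=0}^m\mathbf A_iZ+\mathbf BZ.$$

Write $Z_n=(x',w')$, and let $Z=(x,w)$ be the exact solution. There is a point $p$ with $\Gamma w\in Bp$ such that

$$x'-x=Ax-Ax^*+\Gamma(w-w^*),\qquad w'-w=\Gamma(p-x).$$

Since $\Gamma w^*\in Bx^*$ and $B$ is $1$-strongly monotone,

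$$Q:=\|Z_n-Z^*\|^2-\|Z-Z^*\|^2\ge\|Z_n-Z\|^2+2\langle Ax-Ax^*,x-x^*\rangle+2\|p-x^*\|^2.$$

As $\Gamma\ge2$, the Cauchy–Schwarz inequality gives

$$\|x-x^*\|\le\|p-x^*\|+\tfrac12\|w'-w\|\le\sqrt Q.$$

By (11),

$$\|w-w^*\|\le\tfrac12\|x'-x\|+\Gamma^{-1}\|Ax-Ax^*\|\le\big(\tfrac12+\sqrt{3/2}\big)\sqrt Q\le\sqrt{3Q}.$$

Thus $\|Z-Z^*\|^2\le4Q$, which means that $\|Z-Z^*\|^2\le\frac45\|Z_n-Z^*\|^2$. By (15),

$$\|Z_{n+1}-Z\|\le\eta\|Z_n-Z\|\le\eta\|Z_n-Z^*\|.$$

Since $\eta<1/20$, we conclude that

$$\|Z_{n+1}-Z^*\|\le0.95\,\|Z_n-Z^*\|.$$

Moreover, $\|Z_0-Z^*\|\le(1+m\kappa)\|x_0-x^*\|$. So the first component of $Z_n$ has the required accuracy after $C\log\kappa\log(1/\delta)$ outer iterations. It remains to choose the schedule.

*General shapes.* Take $n_j=n=\exp\sqrt{\log\kappa\log\log\kappa}$ and $R=6m\kappa$. Since $\gamma\ge1$, every admissible choice of angles gives $d_i\le1+\log R/\log n$. Therefore

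$$n^4(C\log R)^{d_i+1}\le\exp\big(C\sqrt{\log\kappa\log\log\kappa}\big). \tag{16}$$

For $i=0$, use the angle $\pi/2$ throughout. Then $n^{d_0+1}\le n^2\Gamma$. Lemma 3.4, (16) and the inequality $\coth h\le1+1/h$ give the number of backward steps.

Now fix $i\ge1$, and drop this index. The case $d=0$ is immediate, so let $d\ge1$. For $0\le j<d$, put

$$r_j=1/t_j<|K|,\qquad \vartheta_j=\max\{|\arg z|:z\in K,\ |z|\ge r_j\},$$

and let $\vartheta_{-1}=\pi/2$. Choose recursively

$$\theta_j=\min\{\pi/2,\ \vartheta_{j-1}+1/(\mu n)\}.$$

We check (12), which is clear for $j=0$. Let $j\ge1$ and $z\in K$. If $|z|\ge r_{j-1}$, then $|\arg(t_jz+\mu)|\le\vartheta_{j-1}$. Otherwise $|t_jz|\le1/n$, and so $|\arg(t_jz+\mu)|\le1/(\mu n)$.

For $j\le d-2$, the point $r_{j+1}e^{i\vartheta_{j+1}}$ lies in $K$. Lemma 2.2 gives

$$G(r_j)\le2n^{-\gamma(\theta_j)/\gamma(\vartheta_{j+1})}G(r_{j+1}).$$

The numbers $\gamma(\vartheta_j)$ are nondecreasing and lie in $[1,2]$. Hence

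$$\frac{\gamma(\theta_j)}{\gamma(\vartheta_{j+1})}\ge1-\big(\gamma(\vartheta_{j+1})-\gamma(\vartheta_{j-1})\big)-\frac1{\mu n},$$

and the differences in parentheses have sum at most $2$. Multiplying over $j$, and using $G(r_{d-1})\le2$ and $n^{1/n}\le2$, we obtain

$$g(K)\le G(1)\le C^dn^{3-d}.$$

Thus $n^{d+1}\le C^dn^4/g(K)$. Lemma 3.4 and (16) give the number of evaluations.

*Sectors and rectangles.* We assign to each operator a target $q^{(i)}$ such that $t_{ij}|K_i|\le1$ by the time the product $n_0\cdots n_{j-1}$ reaches $q^{(i)}$.

- For $i=0$, use the angle $\pi/2$ and the target $\Gamma$.
- For a sector, use its angle $\theta$ and the target $L^{1/\gamma(\theta)}$.
- For a rectangle, use the angle $\pi/2$ until the product equals $q'=(1+\omega)\log\kappa$. From then on, the angle $\theta=\min\{\pi/2,1/(\mu\log\kappa)\}$ is admissible. Use the target $q=2e^{1/\mu}\sqrt{L(1+\omega)}\log\kappa$.

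In the last case $2-\gamma(\theta)\le1/(\mu\log\kappa)$, so $q'(q/q')^{\gamma(\theta)}\ge2L\ge|K|$, as required.

List all targets and all the numbers $q'$ in nondecreasing order, each twice, as $q_1\le q_2\le\cdots$. Put $q_0=1$ and $n_j=q_{j+1}/q_j$. There are at most $4m+2$ levels, and we may take $R=C\kappa^2$. Because of the repetitions, $n_0\cdots n_{d_i}\le q^{(i)}$. Hence $\mathcal C_i\le C(\log\kappa)^Cq^{(i)}$.

Finally, Lemma 2.2 gives $g(K)\le4L^{-1/\gamma(\theta)}$ for a sector. For a rectangle with $\omega\ge1$, apply it with $\vartheta=\pi/2$ between the radii $1$ and $\omega$, and with $\vartheta=0$ between $\omega$ and $L$. For $\omega<1$, apply it once with $\vartheta=0$. In both cases $g(K)\le C/\sqrt{L(1+\omega)}$. Therefore $q^{(i)}\le C\log\kappa/g(K_i)$ for $i\ge1$, and the proof is complete. □

**Remark 3.2.** The count of backward steps uses $\Gamma$ only through (11). If a smaller constant $\Gamma\ge2$ is known to satisfy (11), it may be used instead. For example, if $A$ is $1/L$-cocoercive, then $\Gamma=\max\{2,\sqrt{L/\sigma}\}$ satisfies (11).

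## 4. Examples

Let $m=1$, $\sigma=1$ and $L\ge1$. By Lemma 3.1, $1+1/h(K)$ has the same order as $1+\max_{E\subset K}\tan\varphi_E$. The circle in the proof of that lemma gives

$$\tan\varphi_E=\max_\psi\frac{b+a\sin\psi}{c+1+a\cos\psi}.$$

This quantity lies between the maximum and the sum of

$$\frac b{c-a+1}\qquad\text{and}\qquad\frac a{\sqrt{(c+1)^2-a^2}}. \tag{17}$$

In a sector or a rectangle, the second number is at most $\sqrt L/2$. It has this order for $E=[0,L]$.

**Example 4.1 (Sectors).** Let $\theta<\pi/2$. An ellipse in $\Sigma_\theta$ satisfies $b^2\le(c^2-a^2)\tan^2\theta$. Since $c+a\le L$, the first number in (17) is at most $\frac12\sqrt L\tan\theta$. For $\theta=\pi/2$, its maximum is $L$, attained by the segment $[-iL,iL]$.

**Example 4.2 (Rectangles).** The first number in (17) has maximum $\omega$, attained by the segment $[-i\omega,i\omega]$.

Together with the estimates in the proof of Theorem 3.3, these computations give Table 1. Each entry is a lower bound up to a constant factor, even when the other kind of step is free. Both entries in a row are attained by one method, up to powers of $\log\kappa$. In the sector rows the constants may depend on the angle.

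**Table 1.** Worst-case numbers of steps per digit of accuracy for deterministic methods, with $\sigma=1$ and $\dim\mathcal H=\infty$.

| Forward operator | Shape | Forward steps | Backward steps |
|---|---|---|---|
| Convex gradient | Segment | $L^{1/2}$ | $L^{1/2}$ |
| Sectorial, $0<\theta<\pi/2$ | Sector | $L^{\pi/(2\pi-2\theta)}$ | $L^{1/2}$ |
| $k$-cyclically monotone, $k\ge3$ | Sector with $\theta=\pi/k$ | $L^{k/(2k-2)}$ | $L^{1/2}$ |
| Skew part of the Jacobian at most $\omega$, $1\le\omega\le L$ | Rectangle | $(L\omega)^{1/2}$ | $L^{1/2}+\omega$ |
| Monotone | Half-disc | $L$ | $L$ |

The last row is the setting of [1], where both counts must have order $L/\sigma$. In the two sector rows, a method that takes a backward step after every bounded number of forward steps uses more resolvents than necessary, by a power of $L/\sigma$.

## 5. Conclusions

For strongly monotone inclusions, the two costs of deterministic splitting are governed by different features of the numerical range. The Green function of the whole set governs the forward steps. The worst inscribed ellipse gives the exact linear rate per backward step. For a fixed number of forward operators, one method meets all these bounds up to a subpolynomial factor, which is polylogarithmic for sectors and rectangles.

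These results count oracle calls only. The method needs $\sigma$ and the shapes, stores past iterates, and has large constants. We make no claim about its practical speed, and we have not determined the smallest possible factor $\Phi$ in Theorem 3.3.
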